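\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\MCP}{\mathrm{MCP}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp measure contraction in the metric model of the visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the feature space $\R^2\times S^1$ of a bank of receptive profiles generated by translating and rotating one mother filter, with the Haar measure and the length distance induced by $L^2$. For Gabor filters, Montobbio, Sarti and Citti established a local, qualitative Measure Contraction Property. We prove that, for every non-radial mother filter for which the length distance is finite, the space satisfies the global condition $\MCP(-\frac{2}{5\ell^2},5)$, where $\ell$ is the smallest $L^2$ norm of an angular derivative of the filter. These constants survive the limit of vanishing scale at fixed $\ell$, and the result covers the sub-Riemannian model of Citti and Sarti. We also determine all the pairs $(K,N)$ valid for that model, and show that they are the pairs valid simultaneously for all Gabor banks with the same $\ell$. In this sense the dimension $5$ is optimal, and so is the constant $2/5$ in dimension $5$.
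\end{abstract}

\maketitle

\section*{Introduction}

The simple cells of the primary visual cortex (V1) respond selectively to the position and to the orientation of a stimulus \cite{HW}. Their \emph{receptive profiles} are commonly described by a bank of filters $\{\psi_p\}_{p\in\G}$, obtained by letting the group $\G=\R^2\times S^1$ of rigid motions act on a mother filter $\psi$, for instance a Gabor function \cite{daug}. The connections between these cells were modeled by Citti and Sarti \cite{cs} through a sub-Riemannian structure on $\G$.

Montobbio, Sarti and Citti \cite{msc} proposed to derive the geometry from the filters themselves, by means of the distance $d(p,q)=\|\psi_p-\psi_q\|_{L^2}$. To construct a diffusion in this setting they rely on the local Measure Contraction Property (MCP) of Sturm \cite{sturm98}, which limits the loss of volume of a set contracted towards a point. They verify it for a Gabor bank \cite[Theorem 3]{msc}, by observing that $d$ agrees at small scales with a Riemannian distance. This argument gives no control on the constants. Such control matters for the model: the structure of \cite{cs} is recovered when the scale of the filters tends to zero, and in this limit the Ricci curvature is unbounded from below.

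A suitable language for this question is the quantitative condition $\MCP(K,N)$ of Ohta and Sturm \cite{ohta,sturm06}. Juillet \cite{juillet} proved $\MCP(0,5)$ for the Heisenberg group, and Agrachev and Lee \cite{al} treated three-dimensional Sasakian manifolds. Estimates which are uniform along Riemannian approximations are known for the Heisenberg group \cite{rifford} and for Sasakian manifolds under curvature assumptions \cite{lee,bgkt}. In all these cases the Reeb field generates isometries, which is false for the structure of \cite{cs}. Without this symmetry, the MCP is known for compact analytic structures of step two \cite{br} and for compact fat structures \cite[Corollary 9.24]{bmr}, and it can fail for smooth structures of step two \cite{rz}. The two positive results apply to compact quotients of $\G$, but they do not identify the constants and do not concern the approximating metrics.

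In this work we find the optimal uniform estimate. Let $d_\psi$ be the length distance associated with $d$, and let $\ell$ be the smallest $L^2$ norm of the derivative of $\psi$ under rotation about a point. We assume only that $\psi$ is not radial about any point and that $d_\psi$ is finite. We prove (Theorem \ref{main}) that the geodesic contraction $\Phi_t(p,\cdot)$ of ratio $t$ satisfies
\[
\mu(\Phi_t(p,A))\ \ge\ \int_A t\,\frac{S(t\,d_\psi(p,q)/\ell)}{S(d_\psi(p,q)/\ell)}\,d\mu(q),
\qquad S(r):=r\sinh r-2\cosh r+2,
\]
where $\mu$ is the Haar measure. This implies $\MCP(-\frac2{5\ell^2},5)$. The function $S$ is the volume density along the straight lines of the sub-Riemannian model. We can therefore characterize the pairs $(K,N)$ which are valid for that model, or for all Gabor banks with a given $\ell$ (Theorem \ref{sharp}).

After recalling some background, we reduce all banks to a one-parameter family of metrics, whose Jacobians we express through the sub-Riemannian one. In the last part of the paper we estimate the latter by variational arguments, according to whether the orientation oscillates or rotates along the geodesic. The comparison with a linear-quadratic model follows an idea of Barilari and Rizzi \cite{barriz}. From the work of Moiseev and Sachkov \cite{ms,sachkov} we borrow a reflection argument and a separation of variables, both reproved below in the form that we need.

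\section{Background}

\subsection{Banks of receptive profiles}

We write $p=(z,\theta)\in\G$, and we denote by $\mu=dz\,d\theta$ the Haar measure. A real or complex mother filter $\psi\in L^2(\R^2)$ generates the bank $\psi_p(\uu)=\psi(R_{-\theta}(\uu-z))$, where $R_\theta$ is the rotation of angle $\theta$.

\begin{defi}
We let $d_\psi(p,q)$ be the infimum of the lengths in $L^2$ of the curves $t\mapsto\psi_{p(t)}$, where $p(\cdot)$ is a continuous curve from $p$ to $q$. The filter $\psi$ is \emph{admissible} if it is not radial about any point and $d_\psi$ is finite. Its \emph{angular scale} is
\[
\ell(\psi):=\inf_{z\in\R^2}\big\|(\uu-z)^\perp\cdot\nabla\psi\big\|_{L^2},
\]
where the norm is infinite if the distributional derivative is not in $L^2$.
\end{defi}

\subsection{Contraction of measures}\label{facts}

Let $d_*$ be a left-invariant Riemannian or contact sub-Riemannian distance on $\G$, with Hamiltonian $H$. We use the following standard facts (see \cite[Chapters 8 and 11]{abb} and \cite[Section 2]{rz}). For each $p$ there is an open set $\Omega_p\subseteq\G\smallsetminus\{p\}$ of full measure, whose points are joined to $p$ by a unique minimizing geodesic. This geodesic is the projection of a trajectory of $H$ and has no conjugate points. The exponential map is a diffeomorphism from the corresponding set of covectors onto $\Omega_p$. Finally, $\Omega_p$ contains the interior points of all minimizing geodesics issuing from $p$.

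For $q\in\Omega_p$, let $\Phi_t(p,q)$ be the point of this geodesic at distance $t\,d_*(p,q)$ from $p$, and let $\Phi_t(p,A)$ be the image of $A\cap\Omega_p$. Let $D(t)$ be the Jacobian determinant of the map sending an initial covector to the position at time $t$. For a geodesic of unit speed we set $J(t):=D(t)/t$. By the homogeneity of $H$ and a change of variables,
\begin{equation}\label{change}
\mu(\Phi_t(p,A))=\int_{A\cap\Omega_p}t\,\frac{J_q(t\,d_*(p,q))}{J_q(d_*(p,q))}\,d\mu(q),
\end{equation}
where $J_q$ refers to the geodesic from $p$ to $q$.

\begin{defi}[\cite{ohta,sturm06}]
For $N>1$, set $s_{0,N}(r)=r^{N-1}$ and, if $K<0$, $s_{K,N}(r)=\sinh^{N-1}\big(r\sqrt{-K/(N-1)}\big)$. The space $(\G,d_*,\mu)$ satisfies $\MCP(K,N)$ if, for all $p$, all Borel sets $A$ and all $t\in(0,1]$,
\[
\mu(\Phi_t(p,A))\ge\int_A t\,\frac{s_{K,N}(t\,d_*(p,q))}{s_{K,N}(d_*(p,q))}\,d\mu(q).
\]
\end{defi}
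Positive values of $K$ force a bounded diameter \cite{ohta}, so they do not occur here.

\section{The feature space as a length space}

\subsection{A normal form for the cortical distance}

Set $\ee=(\cos\theta,\sin\theta)$ and $\nn=(-\sin\theta,\cos\theta)$. For $\varepsilon\in[0,1]$, let $d_\varepsilon$ be the distance defined by the orthonormal frame $\partial_\theta$, $\ee\cdot\nabla_z$, $\varepsilon\,\nn\cdot\nabla_z$. For $\varepsilon=0$ the last field is omitted, and we obtain the model of \cite{cs} up to a rotation of the plane. The next statement is a concrete instance of results of Berestovskii \cite{beres} and Milnor \cite{milnor}.

\begin{propo}\label{normal}
If $\psi$ is admissible, then $0<\ell(\psi)<\infty$, and an automorphism of $\G$ carries $d_\psi$ to $\ell(\psi)\,d_\varepsilon$ for some $\varepsilon\in[0,1]$.
\end{propo}

\begin{proof}
For $X$ in the Lie algebra $\mathfrak g$, let $X\psi$ be the distributional derivative of $\psi_{\exp tX}$ at $t=0$. If $X\neq0$ then $X\psi\ne0$, because $\psi$ is not radial and a nonzero $L^2$ function is not invariant under translations. Hence $|X|:=\|X\psi\|_{L^2}$ is a Euclidean norm on $\mathfrak d:=\{X:X\psi\in L^2\}$. Moreover, there are test functions $\phi_1,\phi_2,\phi_3$ such that the functions $\mathrm{Re}\langle\psi_p,\phi_i\rangle$ are coordinates near the identity. By invariance, $d_1(p,q)\le C\|\psi_p-\psi_q\|_{L^2}$ whenever $d_1(p,q)$ is small.

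A continuous curve of finite $L^2$ length, parameterized by this length, is thus Lipschitz in $\G$. The curve $\psi_{p(t)}$ is a.e. differentiable in $L^2$, and its derivative is the distributional one, $(X(t)\psi)_{p(t)}$ with $X=p^{-1}\dot p$. So $X(t)\in\mathfrak d$ a.e., and the length is $\int|X(t)|\,dt$. Conversely, a Lipschitz curve with $X(t)\in\mathfrak d$ has this length. Therefore $d_\psi$ is the Carnot--Carath\'eodory distance of $(\mathfrak d,|\cdot|)$, and it is finite exactly when $\mathfrak d$ generates $\mathfrak g$.

In this case $\mathfrak d$ meets the plane $\mathfrak t$ of translations nontrivially and is not contained in it. The shortest $X_0\in\mathfrak d$ with angular component $1$ has norm $\ell=\ell(\psi)$ and is orthogonal to $\mathfrak d\cap\mathfrak t$. The set $\{X\in\mathfrak d\cap\mathfrak t:|X|\le\ell\}$ is an ellipse or a segment. Conjugation by a similarity of the plane sends $X_0$ to $\partial_\theta$, and the semi-axes of this set to $(1,0)$ and $(0,\varepsilon)$.
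\end{proof}

In particular, every non-radial $\psi$ with $(1+|\uu|)\nabla\psi\in L^2$ is admissible.

\medskip
\paragraph{\textbf{Gabor banks}}
For $\psi(\uu)=\exp(2\pi iu_1/\lambda-|\uu|^2/2\sigma^2)$, the derivatives along the two axes and under rotation about the origin are orthogonal for $\mathrm{Re}\langle\cdot,\cdot\rangle$. Their squared norms are $\frac\pi2+\frac{4\pi^3\sigma^2}{\lambda^2}$, $\frac\pi2$ and $\frac{2\pi^3\sigma^4}{\lambda^2}$. Thus $d_\psi$ is the Riemannian distance used in \cite{msc}, and
\begin{equation}\label{gabor}
\ell^2=\frac{2\pi^3\sigma^4}{\lambda^2},\qquad \varepsilon^2=\frac{\lambda^2}{\lambda^2+8\pi^2\sigma^2}.
\end{equation}
The limit of vanishing scale in \cite{msc} keeps $\sigma^2/\lambda$ constant. It amounts to fixing $\ell$ and letting $\varepsilon\to0$.

\medskip
\paragraph{\textbf{A sub-Riemannian bank}}
The value $\varepsilon=0$ is attained by a single filter, built with the parabolic scaling of curvelets \cite{cd}. Take $0\ne\chi\in C_c^\infty((1,2)\times(-1,1))$ and
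\[
\hat\psi(k)=\sum_{n\ge1}4^{-n}\,8^{-n/2}\chi(4^{-n}k_1,2^{-n}k_2).
\]
The terms have disjoint supports. Applying $k_2$ or $k_1\partial_2-k_2\partial_1$ to the $n$-th term gives a function of norm $O(2^{-n})$, while applying $k_1$ gives one of norm at least $\|\chi\|_{L^2}$. So $\mathfrak d$ is a generating plane.

\subsection{Geodesics}

We now fix $\varepsilon\in[0,1)$ and set $\omega=\sqrt{1-\varepsilon^2}$. Let $\xi\in\R^2$ and $v$ be the momenta of $z$ and $\theta$. Then $2H=v^2+\xi\cdot G\xi$, with $G(\theta)=\ee\otimes\ee+\varepsilon^2\nn\otimes\nn$. Along a trajectory $\xi$ is constant and, with $c=\xi\cdot\ee$ and $h=\xi\cdot\nn$,
\begin{equation}\label{ham}
\dot z=G\xi,\qquad\dot\theta=v,\qquad\dot v=-\omega^2ch,\qquad\dot c=vh,\qquad\dot h=-vc.
\end{equation}
For unit speed, writing $\rho=|\xi|$, we have the constants
\[
a:=v^2+\omega^2c^2=1-\varepsilon^2\rho^2,\qquad b:=v^2-\omega^2h^2=1-\rho^2 .
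\]
We call a geodesic \emph{generic} if $v_0:=v(0)\ne0$ and $\rho\ne0,1$; this excludes a null set of covectors. If $b<0$, the angle $\theta$ \emph{oscillates}, and we let $P$ be its period. If $b>0$, it \emph{rotates}, and we let $P$ be the time it takes to vary by $\pi$.

\begin{lem}\label{period}
If a generic geodesic minimizes on $[0,T]$ from $p$ to a point of $\Omega_p$, then $T<P$.
\end{lem}

\begin{proof}
The covector $(\xi,-v_0)$ gives a different geodesic, with angle $\theta(-t)$. Since $G(\theta(t))$ is $P$-periodic and $\theta(-P)\equiv\theta(P)$ modulo $2\pi$, the two geodesics meet at time $P$. If $T\ge P$, this contradicts the uniqueness of minimizers in $\Omega_p$.
\end{proof}

\subsection{Splitting of the Jacobian}

By (\ref{ham}), the geodesic of $d_0$ with covector $(\omega\xi,v_0)$ has the same angle $\theta(t)$ as the given one, and it has speed $\sqrt a\le1$. We call it the \emph{companion}, we denote its Jacobian determinant by $\tilde D$, and we set $\tilde J=\tilde D/(at)$. We also write $w=1/v$, and let $U$ solve
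\[
\ddot U=\omega^2(c^2-h^2)U,\qquad U(0)=0,\quad\dot U(0)=1 .
\]

\begin{propo}\label{split}
Along a generic geodesic of unit speed, for all $t>0$,
\begin{equation}\label{dec}
J=\varepsilon^2\,tU+\omega^4\tilde J,\qquad U\dot{\tilde J}-\dot U\tilde J\ge0 .
\end{equation}
Before the first zero of $v$, we have $\tilde J=v_0v\det R>0$, where $R=\int_0^tw^2\,\ee\otimes\ee$.
\end{propo}

\begin{proof}
We first work before the first zero of $v$, with any value of $E=2H$. A variation of the trajectory satisfies $\frac12\delta E=v\,\delta\dot\theta-\dot v\,\delta\theta+\dot z\cdot\delta\xi$. Hence
\[
\frac{d}{dt}\begin{pmatrix}\delta z-w\dot z\,\delta\theta\\ w\,\delta\theta\end{pmatrix}
=\begin{pmatrix}G+w^2\dot z\otimes\dot z&-w^2\dot z\\-w^2\dot z^{\,T}&w^2\end{pmatrix}
\begin{pmatrix}\delta\xi\\ \frac12\delta E\end{pmatrix}.
\]
Since $\xi\cdot\dot z=E-v^2$, the integral of this matrix maps $(\xi,E)$ to $(0,t)$. Cramer's rule gives
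\[
D=\frac tE\,v_0v\det M,\qquad M:=\int_0^t(G+w^2\dot z\otimes\dot z).
\]
For the companion, $E=a$ and $M=aR$. This proves the formula for $\tilde J$.

Now let $E=1$, $Q=\int_0^tw^2$ and $W=w(t)-w(0)$, and take the first axis along $\xi$. Then $\rho\,\ee=(c,-h)$, $\rho\,\nn=(h,c)$ and $\rho\dot z=(1-v^2,\dot v)$. Using $\dot v^2=(a-v^2)(v^2-b)$, we find
\begin{equation}\label{MR}
\rho^2M=\begin{pmatrix}Q-t&-W\\-W&t-abQ\end{pmatrix},\qquad
\omega^2\rho^2R=\begin{pmatrix}aQ-t&-W\\-W&t-bQ\end{pmatrix}.
\end{equation}
The two determinants differ by $(1-a)(1-b)tQ=\varepsilon^2\rho^4tQ$. Since $v$ solves the same equation as $U$, we have $U=v_0vQ$, and the identity in (\ref{dec}) follows. Moreover $\tilde J/U=\det R/\tr R$, so the Cayley--Hamilton theorem yields
\[
U\dot{\tilde J}-\dot U\tilde J=v_0^2\,\big(\tr R\ \ \nn\cdot R\nn-\det R\big)=v_0^2\,|R\nn|^2 .
\]
By (\ref{MR}), the entries of $R$ are real rational functions of $t,v,U$. Both identities therefore extend by analyticity to all times at which $v\ne0$, and (\ref{dec}) holds everywhere by continuity.
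\end{proof}

\section{Measure contraction}

Set $F=S'/S$, where $S(r)=r\sinh r-2\cosh r+2$. Our goal is the inequality $\dot J/J\le F$. The Taylor coefficients of $S$ are nonnegative, and $S(r)/(r\sinh r)=1-\frac2r\tanh\frac r2$ is increasing. Hence
\begin{equation}\label{Fprop}
rF(r)\ \text{ is increasing},\qquad F(r)\ge\frac1r+\coth r .
\end{equation}

\subsection{The model function}

Fix $T=2\tau>0$, and write $u=t-\tau$ and $g=\tau\cosh\tau-\sinh\tau$. Since $S(T)=4g\sinh\tau$,
\begin{equation}\label{Fform}
F(T)=\frac12\coth\tau+\frac{\tau\sinh\tau}{2g}.
\end{equation}
All our test functions will be built from
\[
y(t)=\frac{\cosh u-\cosh\tau}{2\sinh\tau}+\frac{\tau\sinh u-u\sinh\tau}{2g},\qquad t\in[0,T].
\]
We set $\mathcal E(t)=\int_0^t(\ddot y^2+\dot y^2)$.

\begin{lem}\label{model}
\begin{enumerate}[(i)]
\item $y(0)=\dot y(0)=y(T)=0$, $\dot y(T)=1$, $y\le0$ and $\mathcal E(T)=F(T)$.
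\item $\mathcal E\ge\dot y\ddot y$ everywhere, and $\mathcal E\ge y\dot y$ wherever $|\dot y|\le|y|$.
\item If $\dot y(t)>0$ and $x=T-t$, then
\[
x<T/3,\qquad\dot y(t)\le e^{-x},\qquad\int_t^T\dot y^2\ge\tfrac12|y(t)|\,(1+\dot y(t)).
\]
If in addition $x\ge T/4$, then $\dot y(t)\le1/(4\cosh x)$.
\item If $u\ge0$, then $\ddot y>0$ and $|y|\le(\cosh\tau/\cosh u-1)\,\ddot y$.
\end{enumerate}
\end{lem}

\begin{proof}
The boundary values are immediate. Since $g<\tau\sinh\tau$ and $\dot y(0)=0$, we can write
\[
\dot y=C\,(\cosh(t-t_0)-\cosh t_0),\qquad C>0 .
\]
The condition $\int_0^T\dot y=0$ forces $0<2t_0<T$. So $\dot y$ is negative on $(0,2t_0)$ and positive afterwards, and $y\le0$. Integration by parts gives
\[
\mathcal E=\dot y\ddot y-y\dddot y+y\dot y .
\]
Thus $\mathcal E(T)=\ddot y(T)=F(T)$. Claim (ii) follows from $\dddot y\ge\dot y$ and $\dddot y\ge|\ddot y|$.

For (iii), $\int_0^{3t_0}\dot y=C(\sinh2t_0+\sinh t_0-3t_0\cosh t_0)$ is positive, as its Taylor series shows. So $T<3t_0$, and $x<T-2t_0<T/3$. On $(2t_0,T]$ we have $\ddot y\ge\dot y$, whence $\dot y\le e^{-x}$. There we also have $\dot y\dddot y-\ddot y^2=C^2(1-\cosh t_0\cosh(t-t_0))<0$. Hence $\dot y$ is a concave function of $y$, and $\int\dot y^2dt=\int\dot y\,dy$ is at least the area of the inscribed trapezoid. If $x\ge T/4$, then $0<u\le\tau/2$ and $\tau\cosh u\le\sinh\tau$. Since $\tau\le 2x$, we get
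\[
\dot y\le\frac{\sinh(\tau-x)}{2\sinh\tau}\le\frac{\sinh x}{2\sinh2x}=\frac1{4\cosh x}.
\]
Finally, (iv) reduces to $u\tanh\tau\le\tau\tanh u$, which holds by concavity.
\end{proof}

In the next two subsections $\varepsilon=0$, so that $J=\tilde J$, $v^2+c^2=1$ and $v^2-h^2=b$.

\subsection{The case of an oscillating orientation}

\begin{propo}\label{osc}
Consider a generic geodesic of $d_0$ with $b<0$. If $T<P$ and $J>0$ on $(0,T]$, then $\dot J(T)/J(T)\le F(T)$.
\end{propo}

\begin{proof}
Set $\beta=\sqrt{-b}$, so that $h^2=v^2+\beta^2$ and $\rho^2=1+\beta^2$. Replacing $\xi$ by $-\xi$, we may assume $h>0$. The point $(v,c)$ turns on the unit circle with speed $h\le\rho$. Therefore $P\ge2\pi/\rho$, and the zeros of $v$ and $c$ alternate at intervals $P/4$. The function $j=v/h$ satisfies
\[
\frac{dj}{dt}=-\frac{\beta^2c}{h^2},\qquad\frac{d^2j}{dt^2}=Vj,\qquad V:=-\beta^2\Big(1+\frac{2c^2}{h^2}\Big).
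\]

\emph{Step 1: a variational formula.} We claim that
\begin{equation}\label{LQ}
\frac{\dot J}{J}(T)\le\frac{\dot h}{h}(T)+\int_0^T(\dot\varphi^2+V\varphi^2)
\end{equation}
for every Lipschitz $\varphi$ with $\varphi(0)=0$, $\varphi(T)=1$ and $\int_0^T\varphi/h=0$.

The extremals of this isoperimetric problem solve $\ddot\varphi=V\varphi-\Lambda/h$, with $\Lambda$ constant. Those with $\varphi(0)=0$ form a plane. Let $X=\int_0^t\varphi/h$, and let $\mathcal J(t)$ be the determinant of the map $\varphi\mapsto(\varphi(t),X(t))$ on this plane. The function $\Psi=c/(\rho^2h)$ is a primitive of $j/h$. Hence, for small $t$ and some constant $\Lambda_0$,
\[
\frac d{dt}\Big(\frac\varphi j,\ X-\Psi\frac\varphi j\Big)=\frac{\Lambda_0-\Lambda\Psi}{j^2}\,(1,-\Psi).
\]
Since $(1,-\Psi)/j=w\,(h,-c/\rho^2)$, the determinant $\mathcal J$ is a nonzero constant multiple of $j\det R$, that is, of $J/h$. By analyticity this holds for all $t$.

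The problem thus has no conjugate time in $(0,T]$. By Jacobi's theorem \cite[Chapter 2]{coppel}, the extremal $\varphi_*$ with $(\varphi_*,X)(T)=(1,0)$ is then a minimizer. Integrating by parts, the minimum is $\dot\varphi_*(T)$. This equals $\dot{\mathcal J}(T)/\mathcal J(T)$, as one sees in the basis of extremals with final values $(1,0)$ and $(0,1)$. This proves (\ref{LQ}).

\emph{Step 2: a test function.} The zeros of $v$ divide $[0,T]$ into arcs. On each arc let $\kappa$ be the value of $c$ at its right endpoint, and set
\[
\gamma=\kappa j,\qquad\varphi=\dot y+\gamma y .
\]
Both functions are Lipschitz, $|\gamma|\le1$, $\varphi(0)=0$ and $\varphi(T)=1$. Since $\dot c$ has the sign of $v$, we have $\gamma+\dot h/h=(\kappa-c)j\ge0$, with equality at $T$. Consequently
\begin{equation}\label{constraint}
\int_0^T\frac\varphi h=\int_0^T\Big(\gamma+\frac{\dot h}h\Big)\frac yh\le0 .
\end{equation}
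On each arc $\ddot\gamma=V\gamma$, and expanding the squares gives
\begin{equation}\label{expand}
\dot\varphi^2+V\varphi^2=\ddot y^2+(1-\eta)\dot y^2+\dot B,\qquad B:=\gamma\dot y^2+2\dot\gamma y\dot y+\gamma\dot\gamma y^2,
\end{equation}
where
\[
\eta=1-V-\gamma^2+3\dot\gamma=1-\kappa^2+\beta^2+\frac{\beta^2}{h^2}(\kappa-c)(\kappa-2c).
\]
The last term is negative only when $c$ lies between $\kappa/2$ and $\kappa$. In that case $h^2\ge\kappa^2-c^2$ and $|\kappa-2c|\le\frac12|\kappa+c|$. So in all cases
\[
\eta\ge\eta_0:=1-\kappa^2+\beta^2/2>0 .
\]
At a zero $t_1\in(0,T)$ of $v$, the derivative $\dot\gamma$ jumps from $-1$ to $-\kappa c(t_1)$, where $\kappa$ refers to the following arc. Thus $B$ jumps by $2s\,y\dot y$, with $s=1-\kappa c(t_1)\ge0$. When we integrate (\ref{expand}), this point contributes $2s|y|\dot y$, which is nonpositive unless $\dot y(t_1)>0$.

\emph{Step 3: absorbing the jump.} Suppose that $\dot y(t_1)>0$. Then $x=T-t_1<T/3<P/3$, so $[t_1,T]$ is the last arc. We claim that
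\begin{equation}\label{jump}
2s\,|y(t_1)|\,\dot y(t_1)\le\int_{t_1}^T\eta\,\dot y^2 .
\end{equation}
By Lemma \ref{model}(iii), it suffices to show that
\begin{equation}\label{suff}
\frac{\eta_0}{s}\Big(1+\frac1{\dot y(t_1)}\Big)\ge4 .
\end{equation}
By the symmetry $(v,c)\mapsto(-v,-c)$ we may assume $c(t_1)=-1$. Then $v>0$ on $(t_1,T]$ and $s=1+\kappa=\int_{t_1}^Tvh$.

Let first $x\le P/4$, so that $s\le1$. From $\dot v\le h$ and $\dot h\le v$ we get $v\le\beta\sinh(t-t_1)$ and $h\le\beta\cosh(t-t_1)$. Hence $s\le\frac12\beta^2\sinh^2x$, and
\[
\frac{\eta_0}s=2-s+\frac{\beta^2}{2s}\ge\coth^2x\ge\coth x\ge\frac4{1+e^x}.
\]
The last inequality amounts to $e^{2x}-4e^x+5\ge0$. Since $\dot y(t_1)\le e^{-x}$, this gives (\ref{suff}).

Let now $x=P/4+\zeta$, with $0<\zeta<P/12$. Since $v\le h/\rho$, we have $\dot c\le(\rho^2-c^2)/\rho$, whence $0\le\kappa\le\rho\tanh\zeta$. Therefore
\[
2\eta_0\ge\rho^2-\kappa^2\ge s(\rho-\kappa)\ge\frac{2s\rho}{1+e^{2\zeta}} .
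\]
Here $x>T/4$, so $\dot y(t_1)\le1/(4\cosh x)$, and it is enough to prove that
\[
\rho\,\big(\tfrac14+\cosh(P/4+\zeta)\big)\ge1+e^{2\zeta}.
\]
The logarithmic derivative in $\zeta$ is less than $1$ on the left and at least $1$ on the right, so we may take $\zeta=P/12$. With $r=P/6$ the inequality becomes $\rho(\frac14+\cosh2r)\ge1+e^r$, and we know that $\rho\ge\max(1,1/r)$. For $r\ge1$ we have $\frac14+\frac12e^{2r}\ge1+e^r$. For $r\le1$,
\[
\tfrac14+\cosh2r\ge\tfrac54+2r^2+\tfrac23r^4\ge\tfrac78+3r^2\ge2r+\tfrac74r^2\ge r(1+e^r).
\]
This proves (\ref{jump}). Integrating (\ref{expand}), we obtain for every $t\in[0,T)$
\begin{equation}\label{tail}
I(t):=\int_t^T(\dot\varphi^2+V\varphi^2)\le\gamma(T)+F(T)-\mathcal E(t)-B(t+).
\end{equation}
In particular $I(0)\le\gamma(T)+F(T)$.

\emph{Step 4: restoring the constraint.} Let $t_*$ be the last zero of $\varphi$, which is positive by (\ref{constraint}). At this point $\dot y=-\gamma y$ and, using right derivatives,
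\[
-B=\dot y\,(\ddot y-\dot\varphi)=y\dot y\,(\gamma^2-\dot\gamma),\qquad
\dot\varphi\ge0,\qquad\gamma^2-\dot\gamma=\frac{\kappa^2v^2+\kappa c\beta^2}{h^2}\le1 .
\]
If $\dot y(t_*)\ge0$, then $-B\le\dot y\ddot y$. Otherwise $-B\le y\dot y$ and $|\dot y|\le|y|$. In both cases Lemma \ref{model}(ii) and (\ref{tail}) give $I(t_*)\le\gamma(T)+F(T)$.

By (\ref{constraint}), we can multiply $\varphi$ on $[0,t_*]$ by a factor $k\in(0,1]$ so that $\int_0^T\varphi/h=0$. For the new function, the integral in (\ref{LQ}) is $k^2I(0)+(1-k^2)I(t_*)\le\gamma(T)+F(T)$. Since $\gamma(T)=-\dot h(T)/h(T)$, the proof is complete.
\end{proof}

\subsection{The case of a rotating orientation}

\begin{propo}\label{rot}
Consider a generic geodesic of $d_0$ with $b>0$. If $T<P$, then $\dot J(T)/J(T)\le F(T)$.
\end{propo}

\begin{proof}
After a reflection, $v>0$. Then $v(t)=\dn(m+t-\tau)$ for some phase $m$, where the Jacobi functions have modulus $\rho$ and quarter periods $\KK$, $i\KK'$. We have $P=2\KK$, so $\tau<\KK$. We shall use the relations
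\begin{equation}\label{vode}
\sqrt b\le v\le1,\qquad\dot v^2=(1-v^2)(v^2-b),\qquad\ddot v=(1+b-2v^2)v .
\end{equation}

\emph{Step 1: choice of the phase.} Regard $J(T)$ as a function $J(m,\tau)$. For fixed $\tau$ it has the form
\[
C_1+\frac{C_2}{1-\rho^2\sn^2\tau\,\sn^2m},
\]
as found by Sachkov \cite[Section 2.2]{sachkov}. Indeed, (\ref{MR}) gives $\rho^4J=v(0)v(T)[(Q-T)(T-bQ)-W^2]$. Since $\dn^{-2}$ has no residues, this is an elliptic function of $m$, with periods $2\KK$ and $2i\KK'$. By continuity we may suppose $2\tau\neq\KK$. The function is regular where $v(0)$ or $v(T)$ vanishes, because $\dot v^2=-b$ at a zero of $v$, so that the double poles of $bQ^2$ and $W^2$ cancel. It thus has at most simple poles at $i\KK'\pm\tau$. These are the zeros of the denominator above, and Liouville's theorem gives the claim.

Up to a fixed rotation, $\ee=(\cn,\sn)$ at the argument $m+t-\tau$. The matrix $R$ is then diagonal for $m=0$ and for $m=\KK$. As $\dn$ decreases on $[0,\tau]$,
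\[
J(0,\tau)=4\dn^2\tau\int_0^\tau\frac{\cn^2}{\dn^2}\int_0^\tau\frac{\sn^2}{\dn^2}
\ \le\ \frac4{\dn^2\tau}\int_0^\tau\cn^2\int_0^\tau\sn^2=J(\KK,\tau).
\]
So $J$ is even and $2\KK$-periodic in $m$, and nondecreasing on $[0,\KK]$. Since $\dot J=\frac12(\partial_\tau+\partial_m)J$, it suffices to treat $m\in[0,\KK]$. In this case $v(0)\ge v(T)$. Moreover, the minimum of $v$ on $[0,T]$ is attained at
\[
t_1:=\min(T,\ \tau+\KK-m)\ge\tau .
\]

\emph{Step 2: a dual formula.} Let $\alpha(t)=\sqrt b\int_t^Tw$ and $L=\alpha(0)$. By (\ref{ham}), the unit vector $(\sqrt b\,cw,hw)/\rho$ turns with angular speed $\sqrt b\,w$, and it makes half a turn in time $P$. Hence $L<\pi$, and the components of $w\,\ee$ span the same space as $\cos\alpha$ and $\sin\alpha$. Differentiating $J=v_0v\det R$, we obtain
\begin{equation}\label{dual}
\frac{\dot J}J(T)-\frac{\dot v}v(T)=\big(w^2\,\ee\cdot R^{-1}\ee\big)(T)=\Big(\int_0^Tf^2\Big)^{-1},\qquad
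f=\frac{\sin(\alpha_*-\alpha)}{\sin\alpha_*},
\end{equation}
where $\alpha_*\in(0,\pi)$ is chosen so as to minimize $\int_0^Tf^2$.

We claim that $L/2\le\alpha_*<L$. The function $s\mapsto\int_0^T\sin(s-\alpha)\sin\alpha\,dt$ is negative on $[0,\alpha_*)$ and positive on $(\alpha_*,\pi]$, and it is clearly positive at $L$. To evaluate it at $L/2$, regard $v$ as a function of $\alpha$. For some $\alpha_1$ we have $bw^2=1-h^2w^2=1-\rho^2\sin^2(\alpha-\alpha_1)$. So $v(L-\alpha)-v(\alpha)$ has the sign of $\sin(L-2\alpha_1)\sin(L-2\alpha)$. This difference is nonnegative at $\alpha=0$ by Step 1, hence on all of $[0,L/2]$. On that interval we also have $\sin(L-\alpha)\ge\sin\alpha$. Pairing $\alpha$ with $L-\alpha$ gives $\int_0^L\sin(L/2-\alpha)\sin\alpha\ v\,d\alpha\le0$, which proves the claim.

\emph{Step 3: modifying the first part of the geodesic.} Let $\nu^2=1+b-v(t_1)^2\le1$. Define a $C^1$ function $\hat v$ by
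\[
\hat v=v\ \text{ on }[t_1,T],\qquad\ddot{\hat v}=\nu^2\hat v\ \text{ on }[0,t_1].
\]
By (\ref{vode}), $\ddot v\le\nu^2v$. Sturm comparison then shows that $\hat v/v$ is nonincreasing and at least $1$. Set $\hat\alpha(t)=\sqrt b\int_t^T1/\hat v$. Then $\alpha=\Gamma(\hat\alpha)$, where $\Gamma$ is convex, $\Gamma(0)=0$ and $\Gamma'\ge1$. Let $\hat\alpha_*=\Gamma^{-1}(\alpha_*)$ and $\hat f=\sin(\hat\alpha_*-\hat\alpha)/\sin\hat\alpha_*$. We claim that $|\hat f|\le|f|$. The proof uses twice that $x\cot x$ decreases on $(0,\pi)$.

If $x=\hat\alpha_*-\hat\alpha>0$, convexity gives $\Gamma'x\le\alpha_*-\alpha<\pi$, with $\Gamma'=\Gamma'(\hat\alpha)$. So
\[
\frac{d}{d\hat\alpha}\log\frac f{\hat f}=\cot x-\Gamma'\cot(\alpha_*-\alpha)\ge\cot x-\Gamma'\cot(\Gamma'x)\ge0,
\]
and $f=\hat f=1$ at $\hat\alpha=0$. If instead $x=\hat\alpha-\hat\alpha_*>0$, put $k=\alpha_*/\hat\alpha_*\ge1$. Convexity and Step 2 give $kx\le\alpha-\alpha_*\le L/2\le\min(\alpha_*,\pi/2)$. In particular $x\le\hat\alpha_*$. Since $\sin(kx)/\sin x$ is nonincreasing on $(0,\hat\alpha_*]$,
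\[
|f|\ge\frac{\sin kx}{\sin k\hat\alpha_*}\ge\frac{\sin x}{\sin\hat\alpha_*}=|\hat f| .
\]

\emph{Step 4: testing against the model.} With $\gamma=\dot{\hat v}/\hat v$, we have $\ddot{\hat f}+\gamma\dot{\hat f}+b\hat v^{-2}\hat f=0$. Apply the adjoint operator to $y$, and set $Y=\ddot y-\frac d{dt}(\gamma y)+b\hat v^{-2}y$. The boundary values of $y$ give $\int_0^T\hat fY=1$. By (\ref{dual}), Step 3 and the Cauchy--Schwarz inequality,
\[
\frac{\dot J}J(T)\le\gamma(T)+\int_0^TY^2 .
\]
On $[0,t_1]$ the quantity $\nu^2\hat v^2-\dot{\hat v}^2$ is constant, and it equals $b$ by (\ref{vode}). So there $Y=\ddot y-\gamma\dot y$, and
\[
Y^2=\ddot y^2+\nu^2\dot y^2-\tfrac d{dt}(\gamma\dot y^2).
\]
On $[t_1,T]$, (\ref{vode}) gives $Y=\ddot y-\gamma\dot y+v^2y$, and
\[
Y^2=\ddot y^2+(1+b-v^2)\dot y^2+3v^2y\ddot y+v^4y^2-\tfrac d{dt}(\gamma\dot y^2+v^2y\dot y).
\]
Both coefficients of $\dot y^2$ are at most $1$. Therefore
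\begin{equation}\label{rem}
\frac{\dot J}J(T)-F(T)\le(v^2y\dot y)(t_1)+\int_{t_1}^T(3v^2y\ddot y+v^4y^2).
\end{equation}
If $t_1=T$, the right-hand side vanishes. Otherwise $v(t_1)^2=b$ and $\dot v(t_1)=0$. Since $y\ddot y\le0$ on $[t_1,T]$,
\[
\int_{t_1}^Tv^2y\ddot y\le b\int_{t_1}^Ty\ddot y\le-b\,(y\dot y)(t_1).
\]
The right-hand side of (\ref{rem}) is thus at most $\int_{t_1}^Tv^2|y|\,(v^2|y|-2\ddot y)$.

It remains to see that $v^2|y|\le2\ddot y$. From $\ddot v\le v$ we get $v\le\sqrt b\cosh(t-t_1)\le\sqrt b\cosh u$. The bound $\binom{2n}{n}\le4^n/\sqrt{\pi n}$ gives
\[
\KK=\frac\pi2\sum_{n\ge0}\binom{2n}n^2\frac{\rho^{2n}}{16^n}\le\frac\pi2-\log\sqrt b ,
\]
so that $\sqrt b\cosh\tau\le\cosh(\pi/2)<3$. By Lemma \ref{model}(iv), $v^2|y|\le v(3-v)\,\ddot y\le2\ddot y$.
\end{proof}

\subsection{The estimate for a general bank}

We return to $d_\varepsilon$ with $0\le\varepsilon<1$. Consider a generic geodesic which minimizes on $[0,T]$ and ends in $\Omega_p$. Then $T<P$ by Lemma \ref{period}. Moreover $J>0$ on $(0,T]$, since it is positive for small times and there are no conjugate points.

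We first check that $\tilde J>0$ on $(0,T]$. Before the first zero of $U$ this holds because $\tilde J/U$ is nondecreasing. Wherever $U\le0$ it holds because $\omega^4\tilde J\ge J$. Finally, $U$ has no second zero in $(0,T]$: there we would have $\dot U>0$ and $\tilde J>0$, against the inequality in (\ref{dec}).

Propositions \ref{osc} and \ref{rot} thus apply to the companion, reparameterized with unit speed. Together with (\ref{Fprop}), they give
\[
\dot{\tilde J}(T)/\tilde J(T)\le\sqrt a\,F(\sqrt a\,T)\le F(T).
\]
Suppose that $U>0$ on $(0,T]$. Then $\ddot U\le U$, so the logarithmic derivative of $tU$ at $T$ is at most $1/T+\coth T\le F(T)$. The same bound follows for $J=\varepsilon^2tU+\omega^4\tilde J$. Otherwise $U(T)\le0$, and (\ref{dec}) gives at time $T$
\[
\dot J\tilde J-J\dot{\tilde J}=\varepsilon^2\big[U\tilde J-T(U\dot{\tilde J}-\dot U\tilde J)\big]\le0 .
\]
In both cases
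\begin{equation}\label{lap}
\dot J(T)/J(T)\le F(T).
\end{equation}
For $\varepsilon=1$ the metric is flat and $J=t^2$, so (\ref{lap}) follows from (\ref{Fprop}). The argument applies to every initial segment of the geodesic, hence $J/S$ is nonincreasing on $(0,T]$. Automorphisms multiply $\mu$ by a constant, so (\ref{change}) and Proposition \ref{normal} yield our main result.

\begin{theo}\label{main}
Let $d_*=d_\psi$ for an admissible filter with angular scale $\ell$, or let $d_*=\ell d_\varepsilon$ with $\ell>0$ and $\varepsilon\in[0,1]$. For every $p\in\G$, every Borel set $A$ and every $t\in(0,1]$,
\[
\mu(\Phi_t(p,A))\ge\int_At\,\frac{S(t\,d_*(p,q)/\ell)}{S(d_*(p,q)/\ell)}\,d\mu(q).
\]
\end{theo}

\subsection{Optimal constants and discussion}

\begin{theo}\label{sharp}
Let $\ell>0$, $K\le0$ and $N>1$. The following are equivalent.
\begin{enumerate}[(a)]
\item $(\G,d_\psi,\mu)$ satisfies $\MCP(K,N)$ for every admissible filter with angular scale $\ell$.
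\item The same holds for every Gabor filter with angular scale $\ell$.
\item The sub-Riemannian space $(\G,\ell d_0,\mu)$ satisfies $\MCP(K,N)$.
\item The function $r\mapsto S(r/\ell)/s_{K,N}(r)$ is nonincreasing on $(0,\infty)$.
\end{enumerate}
These conditions hold for $(K,N)=(-\frac2{5\ell^2},5)$. They fail if $N<5$, if $N=5$ and $K>-\frac2{5\ell^2}$, and if $K=0$.
\end{theo}

\begin{proof}
By scaling we take $\ell=1$. Theorem \ref{main} shows that (d) implies (a) and (c), and clearly (a) implies (b).

For the converse, consider the straight line $z=(t,0)$, $\theta=0$, which has $\xi=(1,0)$ and $v_0=0$. It minimizes $d_\varepsilon$ for all times, because $|\dot z|$ never exceeds the speed of a curve. Its points thus belong to $\Omega_0$. The linearization of (\ref{ham}) along it is
\[
\delta\dot z_1=\delta\xi_1,\qquad\delta\dot z_2=\omega^2\delta\theta+\varepsilon^2\delta\xi_2,\qquad\delta\ddot\theta=\omega^2(\delta\theta-\delta\xi_2).
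\]
Solving these equations, we find
\begin{equation}\label{line}
J=\det\begin{pmatrix}t-\omega\sinh\omega t&\cosh\omega t-1\\1-\cosh\omega t&\omega^{-1}\sinh\omega t\end{pmatrix}
=\frac{t\sinh\omega t}\omega-2\cosh\omega t+2 .
\end{equation}
If $\MCP(K,N)$ holds, then (\ref{change}), applied to small neighborhoods of points of the line, shows that $J/s_{K,N}$ is nonincreasing. Now $J=S$ for $\varepsilon=0$, and $J\to S$ as $\varepsilon\to0$. By (\ref{gabor}), each of (b) and (c) implies (d).

Condition (d) reads $F\le s_{K,N}'/s_{K,N}$. As $r\to0$,
\[
F(r)=\frac4r+\frac{2r}{15}+O(r^3),\qquad\frac{s_{K,N}'(r)}{s_{K,N}(r)}=\frac{N-1}r-\frac{Kr}3+O(r^3),
\]
while $F(r)\to1$ as $r\to\infty$. This gives the three cases of failure.

Finally, let $\phi(s)=\sqrt s\coth\sqrt s=1+\sum_{n\ge1}2s/(s+n^2\pi^2)$, which is concave. For $(K,N)=(-\frac25,5)$, condition (d) is $TF(T)\le4\phi(T^2/10)$. By (\ref{Fform}), $TF(T)=\phi(\tau^2)+Z$, where $Z=\tau^2\sinh\tau/g$ solves
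\[
\tau Z'=\tau^2+3Z-Z^2,\qquad Z(0+)=3 .
\]
Put $x=\tau/\sqrt5$ and $\bar Z=3x\coth x$. Then
\[
\tau\bar Z'-(\tau^2+3\bar Z-\bar Z^2)=\frac{2x\cosh x}{\sinh^2x}\Big[3(x\cosh x-\sinh x)-x\sinh x\tanh x\Big].
\]
The bracket vanishes at $0$ and has derivative $\sinh x\,(2x-\tanh x-x/\cosh^2x)\ge0$. Hence $\tau(\bar Z-Z)'\ge(3-Z-\bar Z)(\bar Z-Z)$, so $\bar Z-Z$ increases wherever it is negative. Since it tends to $0$ at the origin, $Z\le\bar Z$. By concavity,
\[
TF(T)\le\phi(\tau^2)+3\phi(\tau^2/5)\le4\phi(2\tau^2/5)=4\phi(T^2/10).\qedhere
\]
\end{proof}

In terms of the parameters of the filters, every Gabor bank satisfies
\[
\MCP\Big(-\frac{\lambda^2}{5\pi^3\sigma^4},\ 5\Big).
\]

\begin{rem}
When $\varepsilon>0$, the map $p\mapsto\psi_p$ is a $C^1$ isometric immersion of a Riemannian manifold, so $d_\psi(p,q)/d(p,q)\to1$ as $q\to p$. For Gabor filters, $\mu$ is therefore a multiple of the spherical Hausdorff measure of $d$, and the maps $\Phi_t$ are those which underlie \cite[Theorem 3]{msc}. Theorem \ref{main} estimates the same contraction, at all distances and independently of $\varepsilon$.
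\end{rem}

\paragraph{\textbf{Propagation of the activity}}
Let $\Delta$ be the Laplacian or sub-Laplacian of $(\G,d_\psi,\mu)$, which generates the diffusion modeling the horizontal connectivity, and let $r=d_\psi(p,\cdot)$. The function $J$ is the density of $\mu$ in polar coordinates. So (\ref{lap}), extended by continuity, states that
\[
\Delta r\le\ell^{-1}F(r/\ell)\qquad\text{on }\Omega_p .
\]
The radial drift of the diffusion is thus bounded above in terms of the angular scale alone, whatever the shape of the admissible filter.

\medskip
\paragraph{\textbf{Individual banks}}
The optimality in Theorem \ref{sharp} concerns the sub-Riemannian model and the family of all banks with a given $\ell$. We have not determined the best constants for a single bank with $0<\varepsilon<1$. Such a bank satisfies $\MCP(K,3)$ for some $K$, but by (\ref{line}) this $K$ must tend to $-\infty$ as $\varepsilon\to0$. In dimension $5$, Theorem \ref{sharp} and the growth of (\ref{line}) at infinity place its best constant between $-\frac2{5\ell^2}$ and $-\frac{1-\varepsilon^2}{4\ell^2}$. Our arguments rely on the invariance of the bank under $\G$, and they do not address the pinwheel surfaces also considered in \cite{msc}.

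\end{document}
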